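# How Much Can Boosting Improve a Histogram? Sharp Log-Likelihood Rates for Densities That May Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much the *Gradient Boosting Histogram Transform* (GBHT) of Cui et al. (2021) can gain over one histogram. We measure the worst-case excess negative log-likelihood over densities of Hölder smoothness $s$ in dimension $d$, with no positive lower bound on the density. The minimax rate is then $n^{-s/(s+d)}$. For $s\le2$, the range studied by Cui et al., a single histogram already attains it. We prove that a plain average of random histograms attains it exactly when $s\le3$, and that no positive linear estimator improves on $n^{-3/(3+d)}$. Our main lower bound shows that GBHT is polynomially suboptimal for every $s>2$, whatever its bin width and number of base learners. For $2<s\le3$ we find its exact exponent, $s/\big(s+d+(s-2)\frac{d}{d+1}\big)$. Thus, where an ensemble first becomes useful, fitting its weights by likelihood is strictly worse than averaging.

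## 1 Introduction

An ensemble of random histograms is cheap to evaluate and smoother than its members. Cui et al. (2021) proposed fitting such an ensemble by likelihood and called the result GBHT. For Hölder smoothness $s\le2$, they bound its excess negative log-likelihood by roughly $n^{-2s/(4s+d)}$. They also give the lower bound $n^{-2/(2+d)}$ for a single histogram transform (HT). When $s>1$ and $d$ is large, the first bound is the smaller one, and they offer this as an explanation of the value of boosting.

Their theorems are stated for Hölder classes, but their proofs also use a positive lower bound on the density. This hypothesis excludes every density whose support lies strictly inside the domain. It also cannot be dropped. Without it the minimax exponent is $s/(s+d)$ (Birgé, 1986), which is below $2s/(4s+d)$ whenever $d>2s$. We therefore ask what ensembles achieve on the Hölder classes themselves, and whether likelihood weights do better than equal weights.

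The table gives the answer. Each entry is the best exponent $\theta$ in a worst-case risk $n^{-\theta}$, optimized over the bin width and the number of histograms. Logarithmic factors are ignored in the last row only.

| | $0<s\le2$ | $2<s\le3$ | $s>3$ |
|---|---|---|---|
| Minimax | $\frac{s}{s+d}$ | $\frac{s}{s+d}$ | $\frac{s}{s+d}$ |
| Single HT | $\frac{s}{s+d}$ | $\frac{2}{2+d}$ | $\frac{2}{2+d}$ |
| Average of HTs | $\frac{s}{s+d}$ | $\frac{s}{s+d}$ | $\frac{3}{3+d}$ |
| GBHT | $\frac{s}{s+d}$ | $\frac{s}{s+d+(s-2)d/(d+1)}$ | at most $\frac{s}{s+d+d/(d+1)}$ |

The first two rows follow from known ideas. Our contributions are the following.

- We prove that averaged histograms are minimax optimal in log loss up to smoothness $3$, with no logarithmic factor. The proof rests on an inequality for positive smoothing of functions with zeros.
- We prove that $3$ is the limit for all positive linear estimators. These include kernel estimators with nonnegative kernels and forests grown independently of the data.
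- We prove a lower bound for GBHT that holds for every bin width and ensemble size, and we match it for $s\le3$. In particular, GBHT has the minimax exponent if and only if its base learner already has it.

## 2 Related Works

**Density Estimation.** Birgé (1986) showed that Hellinger rates deteriorate when the density may vanish. For $s\le2$, the inequality of Glaeser (1963) and its Hölder version give $\sqrt f$ smoothness $s/2$, which brings the problem within the histogram theory of Baraud and Birgé (2009). In the same range, Han et al. (2020) control the entropy bias of kernel smoothing without a lower bound on $f$. The square-root argument stops at $s=2$, since $\sqrt f$ need not be differentiable even when $f$ is analytic. Other work treats pointwise risk (Patschkowski and Rohde, 2016), or adds flatness conditions that exclude zeros such as $x^2$ at higher smoothness (Ray and Schmidt-Hieber, 2017). We have not found the threshold $s=3$ in the literature. It is a Hellinger counterpart of Korovkin's saturation of positive operators at order two.

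**Ensembles and Boosting.** Under norm losses, averaging random partitions raises the usable smoothness from one to two (Scott, 1985; Arlot and Genuer, 2014; Hang, 2019). Likelihood boosting goes back to Rosset and Segal (2003). In regression, Mahler (2026) shows that a joint refit of random trees can beat their average. We obtain the opposite ordering for GBHT.

The approximation order $T^{-1-1/d}$ that appears below is known for the squared error of $T$ well-spread half-space features. See X. Liu et al. (2025) for upper bounds, and Mao and Xu (2025) and Y. Liu et al. (2026) for lower bounds. Those upper bounds use signed coefficients, and those lower bounds depend on the minimal separation of the features. We need nonnegative coefficients and independent random partitions, so we prove both bounds by other methods.

## 3 Methodology

### 3.1 Notations

Let $B_r=[-r,r]^d$, and let $|A|$ denote Lebesgue measure. For $s=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$, the norm $\|f\|_{C^s}$ bounds the derivatives up to order $k$ and the $\alpha$-Hölder constants of those of order $k$.

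Let $\mathcal Q^s$ be the set of densities on $B_2$ with $\|f\|_{C^s(B_2)}\le L$, where $L$ is a sufficiently large constant. This is a ball in the space $C^{k,\alpha}(B_2)$ of Cui et al. Let $\mathcal P^s\subset\mathcal Q^s$ consist of the densities that vanish outside $B_1$, extended by zero to $\mathbb R^d$. All lower bounds are proved on $\mathcal P^s$, so none is caused by the boundary of the domain.

The constants $c$, $C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $d$, $s$, $L$ and the stretching ratio $\kappa$ below. The sample size $n$ exceeds such a constant.

### 3.2 Negative Log Likelihood Loss

We observe independent points $X_1,\dots,X_n$ with density $f$. The excess negative log-likelihood of a density $g$ is
$$\mathrm{KL}(f\|g)=\int f\log\frac fg\ \ge\ \mathrm H^2(f,g):=\int(\sqrt f-\sqrt g)^2 .$$
We state upper bounds for $\mathrm{KL}$ and lower bounds for $\mathrm H^2$, so each holds for both losses. Expectations cover the data and the partitions.

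### 3.3 Histogram Transforms and Their Averages

A histogram transform partitions $\mathbb R^d$ into the preimages of the unit lattice cubes under $x\mapsto RSx+b$. We draw it as in Section 5.1 of Cui et al. The rotation $R$ is Haar distributed, $b$ is uniform on $[0,1]^d$, and $S^{-1}=\mathrm{diag}(h_1,\dots,h_d)$ with $\log h_i$ uniform on $[\log h,\log\kappa h]$. These variables are independent, and $\kappa>1$ is fixed. Each cell contains a ball of diameter $h$ and has diameter at most $\kappa\sqrt d\,h$. Throughout, $h\le h_0$ for a small constant $h_0$.

Let $\pi_1,\dots,\pi_T$ be independent partitions of this kind, and let $A_t(x)$ be the cell of $\pi_t$ containing $x$. In the definitions of estimators, cells are intersected with $B_2$. If $\pi_t$ has $N_t$ such cells, the average of the add-one histograms is
$$\bar f_{h,T}(x)=\frac1T\sum_{t=1}^T\frac{1+\#\{i:X_i\in A_t(x)\}}{(n+N_t)\,|A_t(x)|}.$$

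### 3.4 Gradient Boosting Histogram Transform

Let $E_T$ be the set of densities $\sum_Ac_A\mathbf 1_A$ with $c_A\ge0$, where $A$ runs over the cells of $\pi_1,\dots,\pi_T$. These are the convex combinations of $T$ histogram densities.

**Definition 1.** The GBHT estimator $\hat f_{h,T}$ is any measurable maximizer of $\sum_i\log g(X_i)$ over $g\in E_T$.

The theorems of Cui et al. also concern the exact maximizer, not the greedy iterates. As in their proofs, $h$ and $T$ are chosen without the data, which makes their penalty on $h$ a constant. A maximizer can vanish where $f>0$, so for upper bounds in $\mathrm{KL}$ we use the modification $g^\circ=(1-\frac1n)g+\frac1{n|B_2|}$.

## 4 Theoretical Results

### 4.1 Convergence Rates for a Single HT

**Theorem 1.**

(a) For every $s>0$, the minimax risk over $\mathcal P^s$ or $\mathcal Q^s$, in $\mathrm H^2$ or $\mathrm{KL}$, is of order $n^{-s/(s+d)}$.

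(b) For $s\le2$ and $h=n^{-1/(s+d)}$,
$$\sup_{f\in\mathcal P^s}\mathbb E\,\mathrm{KL}(f\|\bar f_{h,1})\lesssim n^{-\frac s{s+d}}.$$
The same holds on $\mathcal Q^s$, with an extra factor $\log n$ when $s=2$.

Part (a) is classical, and we include its short proof. Together the two parts show that on $C^{0,\alpha}$ and $C^{1,\alpha}$ no estimator has a better worst-case exponent than one histogram.

### 4.2 Convergence Rates and Lower Bound for Averaging

**Theorem 2.** Let $2<s\le3$, $h=n^{-1/(s+d)}$ and $T\ge h^{2-s}$. Then
$$\sup_{f\in\mathcal P^s}\mathbb E\,\mathrm{KL}(f\|\bar f_{h,T})\lesssim n^{-\frac s{s+d}}.$$

Call an estimator *positive linear* if it has the form $\frac1n\sum_ik(\cdot,X_i)$, where each $k(\cdot,y)$ is a probability density. The kernel may depend on $n$, and it may be random if it is independent of the data. The estimator $\bar f_{h,T}$ is an example.

**Theorem 3.** For every $s>0$ and every positive linear estimator $\tilde f$,
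$$\sup_{f\in\mathcal P^s}\mathbb E\,\mathrm H^2(f,\tilde f)\gtrsim n^{-\frac3{3+d}}.$$

The number $3$ comes from zeros of the form $x_1^2$. Smoothing at scale $h$ lifts such a zero to height $h^2$ on a slab of width $h$. Theorem 2 shows that no configuration of zeros of a $C^3$ density costs more.

### 4.3 Lower Bound and Exact Exponent for GBHT

Put
$$\gamma_s=\frac d{d+1}\min\{(s-2)_+,\,1\}.$$

**Theorem 4.** Let $s>2$. For every $h\le h_0$ and every $T\ge1$,
$$\sup_{f\in\mathcal P^s}\mathbb E\,\mathrm H^2(f,\hat f_{h,T})\gtrsim n^{-\frac s{s+d+\gamma_s}}(\log n)^{-C}.$$
The same holds for $\hat f^\circ_{h,T}$.

**Theorem 5.** Let $s\le3$, $h=n^{-1/(s+d+\gamma_s)}$ and $T=\lceil h^{-\gamma_s}\rceil$. Then
$$\sup_{f\in\mathcal P^s}\mathbb E\,\mathrm{KL}(f\|\hat f_{h,T}^\circ)\lesssim n^{-\frac s{s+d+\gamma_s}}(\log n)^{C}.$$

For $2<s\le3$ the exponent balances three terms:
$$h^s,\qquad h^2T^{-1-1/d},\qquad T/(nh^d).$$
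For averaging, the corresponding terms are $h^s$, $h^2/T$ and $1/(nh^d)$. Fitted weights smooth the jumps faster, but every added partition raises the sample error. Wider bins cannot compensate, because nonnegative combinations of wide cells cannot follow a density down to closely spaced zeros.

For example, when $d=2$ and $s=3$, the exponents are $1/2$ for one histogram, $9/17$ for GBHT and $3/5$ for the average. When $d=1$ and $2\le s\le3$, GBHT has exponent $2/3$, the same as its base learner.

## 5 Conclusion

On Hölder classes without a lower bound, one histogram is optimal in log loss up to smoothness two, and an average of histograms is optimal up to smoothness three. GBHT is optimal only up to smoothness two. These are worst-case statements for tuning that does not use the data, and they leave room for gains at individual densities. We have not determined the exact exponent of GBHT for $s>3$, nor the risk of the greedy algorithm with early stopping.

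# Appendix

Section A states the intermediate results. Section B proves them and then derives the theorems of Section 4.

## A Error Analysis

We use two elementary facts. For $f,g\ge0$ and any set $Z$,
$$\mathrm H^2(f,g)\ge\tfrac12\int_Zg-\int_Zf,\tag{1}$$
and likewise with $f$ and $g$ exchanged. For $a\ge0$ and $b>0$,
$$D(a,b):=a\log\frac ab-a+b\asymp(\sqrt a-\sqrt b)^2\Big(1+\log_+\frac ab\Big).\tag{2}$$
In particular, for $f\in\mathcal Q^s$ and any density $g$ on $B_2$,
$$\mathrm{KL}(f\|g^\circ)\lesssim\big(\mathrm H^2(f,g)+1/n\big)\log n.\tag{3}$$

Our test densities are built as follows. Let $U=[\frac18,\frac78]^d$ and $U'=[\frac14,\frac34]^d$. Fix a smooth cutoff $0\le\chi_0\le1$ that is supported in $[0,1]^d$ and equals one on $U$. Fix also a smooth density $f_0$ supported in $[-1,0]^d$. For $\varphi\ge0$, set
$$f_\varphi=\chi_0\varphi+\Big(1-\int\chi_0\varphi\Big)f_0 .$$
Then $f_\varphi=\varphi$ on $U$. There is a constant $a_0\in(0,1)$ such that $f_\varphi\in\mathcal P^s$ whenever $\|\varphi\|_{C^s([0,1]^d)}\le a_0$.

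### A.1 Random Partitions

In this subsection $h=1$. Let $P_t$ be the operator that averages a function over each cell of $\pi_t$, and let $K=\mathbb EP_t$. Estimates like the following are standard in discrepancy theory (Beck and Chen, 1987).

**Lemma 1.** Every cell $A$ satisfies $\int_{|\omega|\ge\lambda}|\widehat{\mathbf 1_A}|^2\lesssim1/\lambda$. The operator $K$ is convolution with a symmetric, compactly supported probability density, and $\widehat K(\omega)\asymp(1+|\omega|)^{-d-1}$.

Let $O_z$ be the ball of radius $1/4$ about $z$. A partition *splits* $z$ if exactly one of its hyperplanes meets $O_z$, and this hyperplane passes within $1/8$ of $z$. This happens whenever one coordinate of $RSz+b$ is within $1/(8\kappa)$ of $\mathbb Z$ and the others are farther than $1/4$ from $\mathbb Z$. Hence each $z$ is split with probability at least $c$, and each facet of a cell splits a set of points of measure at least $c$.

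**Lemma 2.** For a fixed subspace $W\subset L^2(O_z)$ of dimension at most $k$, where $k\ge1$, and for all $\delta>0$,
$$\mathbb P\big(\pi_t\text{ splits }z,\ \mathrm{dist}^2_{L^2(O_z)}(\mathbf 1_{A_t(z)},W)\le\delta\big)\lesssim k\delta^d .$$

### A.2 Upper Bounds for the Error Terms

**Proposition 1.** Let $2<s\le3$ and $f\in\mathcal P^s$. Let $\mu_x$, $x\in B_2$, be random probability measures on $\mathbb R^d$. Put $r(x)=\int(y-x)\,d\mu_x(y)$, and suppose that $\mathbb E\int|y-x|^4d\mu_x(y)\le\delta^4$ for all $x$. Then the function $g(x)=\int f\,d\mu_x$ on $B_2$ satisfies
$$\mathbb E\,\mathrm H^2(f,g)\lesssim\delta^s+\mathbb E\int_{B_2}|r|^2 .$$

The next result assigns a node to each cell so that linear functions are nearly reproduced. Evaluating $f$ at the nodes then gives nonnegative coefficients automatically.

**Proposition 2.** There are deterministic weights $w_t\ge0$ with sum one, and points $y_A\in\mathbb R^d$ depending only on $\pi_1,\dots,\pi_T$, such that $\mu_x=\sum_tw_t\delta_{y_{A_t(x)}}$ satisfies
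$$\mathbb E\int|y-x|^4d\mu_x(y)\lesssim h^4\log^C(2T),\qquad \mathbb E\int_{B_2}|r|^2\lesssim h^2T^{-1-1/d}\log^C(2T).$$

The sample errors are handled by two lemmas. Let $p_t$ be the average of $f$ over the cells of $\pi_t$ intersected with $B_2$, and let $\bar p=\frac1T\sum_tp_t$.

**Lemma 3.** If $f\in\mathcal Q^s$ and $h=n^{-1/(s+d)}$, then $\mathbb E\,\mathrm{KL}(f\|\bar f_{h,T})\lesssim\mathbb E\,\mathrm H^2(f,\bar p)+h^s$.

**Lemma 4.** Fix the partitions, and let $N=\sum_tN_t$. For every $g\in E_T$,
$$\mathbb E\,\mathrm H^2(f,\hat f_{h,T})\lesssim\mathrm{KL}(f\|g)+N\log(nN)/n .$$

### A.3 Lower Bounds for the Error Terms

**Proposition 3.** For every $s>0$,
$$\sup_{f\in\mathcal P^s}\mathbb E\inf_{g\in E_T}\mathrm H^2(f,g)\gtrsim h^s+h^2T^{-1-1/d}.$$

**Proposition 4.** Let $\varepsilon=\sup_{f\in\mathcal P^s}\mathbb E\,\mathrm H^2(f,\hat f_{h,T})$.

(a) We always have $\varepsilon\gtrsim\min\{1,1/(nh^d)\}$.

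(b) Let $k\in\{1,\dots,T\}$, $\rho=k^{1/d}$ and $\ell=\log n$. Suppose that
$$h\rho^{d+1}\le\ell^{-2d-2}\qquad\text{and}\qquad\rho^{2d+1}\ell^{3d+3}\le a_0nh^d.\tag{4}$$
Then $\varepsilon\gtrsim k/(nh^d)$.

For $T=1$, Propositions 3 and 4(a) give the lower bound $n^{-2/(2+d)}$ in the table. The same bound holds for $\bar f_{h,1}$, which is at least $c\min\{1,1/(nh^d)\}$ on $B_2\setminus B_1$, where $f=0$.

## B Proofs

### B.1 Proofs Related to Section A.1

**Proof of Lemma 1.** Let $q(\eta)=\prod_i\sin(\pi\eta_i)/(\pi\eta_i)$. Then $|\widehat{\mathbf 1_A}(\omega)|=|A|\,|q(RS^{-1}\omega)|$ and $\int_{|\eta|\ge\lambda}q^2\lesssim1/\lambda$, which gives the first claim. Averaging $P_t$ over $b$ gives convolution with $|A|^{-2}\mathbf 1_A*\mathbf 1_{-A}$. Hence $\widehat K(\omega)=\mathbb E\,q(RS^{-1}\omega)^2$.

Up to sign, $RS^{-1}\omega$ has a uniform direction, independent of its length $e^Y|\omega|$. Here $Y$ lies between the smallest and the largest $\log h_i$. The map from $(\log h_i)_i$ to $(Y,\log(h_2/h_1),\dots,\log(h_d/h_1))$ has Jacobian one, so $Y$ has a bounded density, uniformly in $\omega$. This density is also bounded below on the middle third of $[0,\log\kappa]$. Indeed, any such $Y$, together with ratios satisfying $|\log(h_i/h_1)|\le\frac16\log\kappa$, gives admissible $h_i$. Therefore
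$$|\omega|^{-d}\int_{\kappa^{1/3}|\omega|\le|\eta|\le\kappa^{2/3}|\omega|}q^2\ \lesssim\ \widehat K(\omega)\ \lesssim\ |\omega|^{-d}\int_{|\eta|\ge|\omega|}q^2 .$$
The left integral is positive. For large $|\omega|$ it is at least $c/|\omega|$, as one sees by restricting to $|\eta_2|,\dots,|\eta_d|\le\frac12$. Since $\widehat K$ is continuous and $\widehat K(0)=1$, the claim follows. ∎

**Proof of Lemma 2.** Take a smooth $0\le\chi\le1$ supported in $O_z$ and equal to one within distance $3/16$ of $z$. Let $F$ be the projection onto the frequencies $|\omega|\ge\lambda$, and put $u=F(\chi\mathbf 1_{A_t(z)})$.

Suppose that $z$ is split. Consider the lines normal to the splitting hyperplane that cross it where $\chi=1$. Their feet have $(d-1)$-dimensional measure at least $c$. On each such line, $\chi\mathbf 1_{A_t(z)}$ is smooth apart from one unit jump. Its one-dimensional Fourier transform therefore has modulus $1/(2\pi|\tau|)+O(\tau^{-2})$. Plancherel's theorem in the other variables gives $\|u\|_2^2\ge c_1/\lambda$ for $\lambda\ge C$.

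Multiplication by $\chi$ is bounded on the Sobolev space $H^{-(d+1)/2}$. So, by Lemma 1, every fixed $w\in L^2$ satisfies
$$\mathbb E\langle u,w\rangle^2\lesssim\mathbb E\|P_t(\chi Fw)\|_2^2\lesssim\|\chi Fw\|^2_{H^{-(d+1)/2}}\lesssim\lambda^{-d-1}\|w\|_2^2 .$$
The projection of $u$ onto $F(\chi W)$ thus has expected squared norm at most $Ck\lambda^{-d-1}$.

Choose $\lambda=c_1/(2\delta)$. The lemma is trivial if $\lambda<C$. Otherwise, on the event in the lemma, this projection has squared norm at least $c_1/(2\lambda)$. Markov's inequality bounds the probability by $Ck\lambda^{-d}$. ∎

### B.2 Proofs Related to Section A.2

**Proof of Proposition 1.** For $v\ge0$, let $\Phi_x(v)=\min\{v^2/f(x),v\}$, read as $v$ if $f(x)=0$. Then $(\sqrt g-\sqrt f)^2\le\Phi_x(|g-f|)$ and $\Phi_x(v_1+v_2+v_3)\le9\sum_i\Phi_x(v_i)$. With $m_p=\int|y-x|^pd\mu_x$, Taylor's formula gives
$$|g(x)-f(x)|\le|\nabla f(x)|\,|r(x)|+\|\nabla^2f(x)\|\,m_2+Cm_s .$$
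Since $f\ge0$ on $\mathbb R^d$ and its Hessian is bounded, Glaeser's inequality $|\nabla f|^2\lesssim f$ holds. So the first term contributes at most $C\,\mathbb E\int|r|^2$. The third contributes at most $C\delta^s$. Since $\mathbb Em_2^2\le\delta^4$ and $\mathbb Em_2\le\delta^2$, the second contributes at most $C\int\Phi_x(\|\nabla^2f\|\delta^2)\,dx$.

The norm of the Hessian is bounded by a constant times the largest second derivative in the finitely many directions $e_i+e_j$. By Fubini's theorem, it suffices to prove that the restriction $u\ge0$ of $f$ to any line satisfies
$$\int\min\Big\{\frac{(u'')^2\delta^4}{u},\,|u''|\delta^2\Big\}\lesssim\delta^s.\tag{5}$$

We localize according to the size of $u''$, in the manner of Fefferman and Phong (1978). The set where $|u''|\le\delta^{s-2}$ contributes $O(\delta^s)$, because $u$ has bounded support. For $b=2^j\delta^{s-2}$ with $j\ge0$, let $Z_b=\{b<|u''|\le2b\}$. Divide the line into intervals of length $l=cb^{1/(s-2)}$, so that $l\gtrsim\delta$. If $c$ is small, Hölder continuity gives $b/2\le|u''|\le3b$ on every interval $J$ that meets $Z_b$.

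Suppose that $u\le\lambda$ at three points of $J$ with gaps at least $\Delta$. Their second divided difference has modulus at least $b/4$. Since $u\ge0$, its modulus is also at most $\lambda/\Delta^2$. Hence $|\{u\le\lambda\}\cap J|\lesssim\sqrt{\lambda/b}$. Using the levels $\lambda=2^ib\delta^2$, the integral in (5) over $J\cap Z_b$ is at most
$$C\sum_{i\ge0}2^{-i}b\delta^2\cdot2^{i/2}\delta\ \lesssim\ b\delta^3\ \asymp\ |J|\,l^{s-3}\delta^3\ \lesssim\ |J|\,\delta^s .$$
The last step uses $s\le3$. For each $b$, the intervals $J$ are disjoint and lie in $\{b/2\le|u''|\le3b\}$. These sets have bounded overlap and lie in the support of $u$. Summing proves (5). ∎

**Proof of Proposition 2.** Rescale to $h=1$. For bounded $T$, use the cell centres of $\pi_1$. For large $T$, we correct the error with successive independent batches of partitions, adapting the golfing scheme of Gross (2011).

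*Step 1: a local approximate inverse of $K$.* Let $\rho\ge2$ and $\ell=\lceil C\log\rho\rceil$. Convolve $\min\{1+|\omega|,\rho\}^{d+1}$ with a fixed even nonnegative Schwartz function whose Fourier transform has compact support. After multiplying by a small constant, we obtain a multiplier
$$\Gamma\asymp\min\{1+|\omega|,\rho\}^{d+1}$$
whose convolution kernel is supported in a fixed ball. By Lemma 1, we can arrange that $\Gamma\widehat K\le1$ everywhere and $\Gamma\widehat K\ge c$ for $|\omega|\le\rho$.

Define a self-adjoint operator $G$ by $\widehat G=\Gamma\sum_{i=0}^{\ell-1}(1-\Gamma\widehat K)^i$. Its kernel is supported in a ball of radius $C\ell$, so it acts on locally square-integrable functions. We have $0\le\widehat G\le\ell\Gamma$. Also, $1-\widehat K\widehat G=(1-\Gamma\widehat K)^\ell$ lies in $[0,1]$ and is at most $1/\rho$ for $|\omega|\le\rho$. The tail bound of Lemma 1 now gives, for every cell $A$,
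$$\langle G\mathbf 1_A,\mathbf 1_A\rangle\lesssim\ell\rho^d,\qquad\|(I-KG)\mathbf 1_A\|_2^2\lesssim1/\rho.\tag{6}$$

Fix any possible cell $A$, and put
$$Y_t=\sum_{A'\in\pi_t}|\langle G\mathbf 1_A,\mathbf 1_{A'}\rangle|,\qquad k_0=\ell^{d+1}\rho^d .$$
The sum has $O(\ell^d)$ nonzero terms. By (6) and the Cauchy–Schwarz inequality, $Y_t\lesssim k_0$. Since $\widehat K\widehat G^2\le\widehat G$, we also have
$$\mathbb EY_t^2\lesssim\ell^d\,\mathbb E\|P_tG\mathbf 1_A\|_2^2\le\ell^d\langle G\mathbf 1_A,\mathbf 1_A\rangle\lesssim k_0 .$$

*Step 2: the nodes.* Let $k=\lceil C_1k_0\rceil$ with $C_1$ large, and take the largest integer $\rho$ with $\ell k\le T$. Form $\ell$ disjoint batches of $k$ partitions, and let $\bar P_j$ be the average of $P_t$ over batch $j$. Put $\theta_j=2^{-j}$ for $j<\ell$ and $\theta_\ell=2^{1-\ell}$. Each partition in batch $j$ receives weight $\theta_j/k$, and unused partitions receive weight zero.

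We construct the first coordinate of the nodes. The others are treated in the same way. Set $e_0=0$ and
$$u_j=\theta_jx_1+Ge_{j-1},\qquad e_j=(K-\bar P_j)u_j\qquad(1\le j\le\ell).$$
For a cell $A$ in batch $j$, let $(y_A)_1$ be the mean of $u_j/\theta_j$ over $A$. Since $Kx_1=x_1$, we have $\bar P_ju_j=\theta_jx_1+KGe_{j-1}-e_j$. Summing over $j$ gives
$$r_1=\sum_j\bar P_ju_j-x_1=-\sum_{j<\ell}(I-KG)e_j-e_\ell.\tag{7}$$

*Step 3: fourth moments.* Let $W_j$ be the supremum, over all deterministic possible cells $A$, of the $L^4(\mathbb P)$ norm of the mean of $Ge_j$ over $A$. Fix $A$ and a point $z\in A$, and put $u=u_j-\theta_jz_1$. On any cell within distance $O(\ell)$ of $z$, the mean of $u$ has $L^4$ norm at most $V=C_2\ell\theta_j+W_{j-1}$.

The operator $K-\bar P_j$ annihilates constants. Hence, given $u$, the variable $-\langle G\mathbf 1_A,e_j\rangle$ is the centred average of the $k$ independent variables $Z_t=\langle G\mathbf 1_A,P_tu\rangle$. Given $\pi_t$, which is independent of $u$, Minkowski's inequality bounds the $L^4$ norm of $Z_t$ by $VY_t$. Consequently, if $C_1$ is large,
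$$\mathbb E\langle G\mathbf 1_A,e_j\rangle^4\le\frac{3\,\mathbb E\big(\mathbb E[Z_t^2\mid u]\big)^2}{k^2}+\frac{16\,\mathbb EZ_t^4}{k^3}\le V^4\Big(\frac{3(\mathbb EY_t^2)^2}{k^2}+\frac{16\,\mathbb EY_t^4}{k^3}\Big)\le\Big(\frac V4\Big)^4 .$$
Since $|A|\ge1$, we obtain $W_j\le(C_2\ell\theta_j+W_{j-1})/4$. By induction, $W_j\le C_2\ell\theta_j$. For $t$ in batch $j$, the cell $A_t(x)$ is independent of $e_{j-1}$. So $(y_{A_t(x)})_1-x_1$ has $L^4$ norm at most $C+W_{j-1}/\theta_j\lesssim\ell$. This proves the first bound.

*Step 4: the remaining error.* Let $Q$ be a unit cube containing $z$. Conditional independence and (6) give
$$\mathbb E\|(I-KG)e_j\|^2_{L^2(Q)}\le\frac1k\,\mathbb E\|(I-KG)P_tu\|^2_{L^2(Q)}\lesssim\frac{\ell^{2d+2}\theta_j^2}{k\rho}.$$
Here we used that only $O(\ell^d)$ cells contribute, each with a coefficient of $L^2(\mathbb P)$ norm $O(\ell\theta_j)$. Similarly, $\mathbb E\|e_\ell\|_{L^2(Q)}^2\lesssim\ell^2\theta_\ell^2/k\lesssim\ell^2/(k\rho)$. By (7),
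$$\mathbb E\|r_1\|^2_{L^2(Q)}\lesssim\ell^C\rho^{-d-1}\lesssim T^{-1-1/d}\log^C(2T).$$
Summing over cubes and undoing the scaling completes the proof. ∎

**Proof of Lemma 3.** Let $f_t$ be the add-one histogram on $\pi_t$, and write $\bar f=\bar f_{h,T}$. A $\mathrm{Bin}(n,p)$ variable $B$ satisfies $\mathbb E(B+1)^{-1}\le((n+1)p)^{-1}$. Given the partitions, Jensen's inequality therefore yields
$$\mathbb E\,\mathrm{KL}(p_t\|f_t)\le\log\mathbb E\int\frac{p_t^2}{f_t}\le\log\frac{n+N_t}{n+1}\lesssim\frac1{nh^d}=h^s .$$
By joint convexity, $\mathbb E\,\mathrm{KL}(\bar p\|\bar f)\lesssim h^s$.

On each cell, $f$ is within $Ch^s$ of a Taylor polynomial. The supremum of the modulus of a polynomial on a convex body is at most a constant times its mean modulus. By John's ellipsoid theorem, the constant depends only on the degree and the dimension. Thus $f\lesssim\bar p+h^s$. Since $\bar f\gtrsim h^s$, we get $f\lesssim\bar p+\bar f$.

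It remains to integrate the pointwise inequality
$$D(f,\bar f)\lesssim(\sqrt f-\sqrt{\bar p})^2+D(\bar p,\bar f).$$
If $\bar p\le4\bar f$, then $f/\bar f$ is bounded, and the inequality follows from (2) and the triangle inequality. If $\bar p>4\bar f$, then $f\lesssim\bar p$, and (2) gives $D(f,\bar f)\lesssim\bar p\,(1+\log(\bar p/\bar f))\lesssim D(\bar p,\bar f)$. ∎

**Proof of Lemma 4.** We follow Barron and Cover (1991). Write each element of $E_T$ as a mixture of the $N$ uniform densities on cells, and round its weights up to multiples of $1/(nN)$. This produces at most $(nN+1)^N$ functions $v$. Let $\hat v$ be the one obtained from $\hat f_{h,T}$. Then $\hat v\ge\hat f_{h,T}$ and $\int\hat v\le1+1/n$.

Put $\alpha(v)=\int\sqrt{fv}$. Whenever $\alpha(v)>0$, the variable $\alpha(v)^{-n}\prod_i\sqrt{v(X_i)/f(X_i)}$ has mean one. Summing over $v$ and applying Jensen's inequality gives
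$$\mathbb E\Big[\tfrac12\sum_i\log\frac{\hat v(X_i)}{f(X_i)}-n\log\alpha(\hat v)\Big]\le N\log(nN+1).$$
The likelihood of $\hat v$ is at least that of $g$, so the sum has mean at least $-n\,\mathrm{KL}(f\|g)$. Moreover, $-2\log\alpha(\hat v)\ge\mathrm H^2(f,\hat v)-1/n$ and $\mathrm H^2(\hat v,\hat f_{h,T})\le1/n$. The claim follows. ∎

### B.3 Proofs Related to Section A.3

**Proof of Proposition 3.** *Step 1: closely spaced zeros.* Let $\delta=h/\sqrt d$, and let $f=f_\varphi$ with $\varphi=c\delta^s\sin^2(\pi x_1/\delta)$. For $\tau<1/2$, put $Z=\{x\in U:\mathrm{dist}(x_1,\delta\mathbb Z)\le\tau\delta\}$. Then $\int_Zf\lesssim\tau^3\delta^s$ and $\int_{U'}f\gtrsim\delta^s$.

Every cell meeting $U'$ lies in $U$ and contains an axis-parallel cube of side $\delta$. Hence $\int_Zg\gtrsim\tau\int_{U'}g$ for all $g\in E_T$. By (1),
$$\mathrm H^2(f,g)\ge c\delta^s-\int_{U'}g\qquad\text{and}\qquad\mathrm H^2(f,g)\ge c\tau\int_{U'}g-C\tau^3\delta^s .$$
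For a small constant $\tau$, these two inequalities imply $\mathrm H^2(f,g)\gtrsim h^s$.

*Step 2: a linear function at unit scale.* Let $h=1$ and $Q_0=[0,1]^d$. Let $Q_1$ be the $(\kappa\sqrt d+1)$-neighbourhood of $Q_0$, and let $Q$ be a fixed cube containing $O_z$ for all $z\in Q_1$. Let $V_k\subset L^2(Q)$ be spanned by the cell indicators of $\pi_1,\dots,\pi_k$, and put $\beta_k=\mathbb E\,\mathrm{dist}^2(x_1,V_k)$. We claim that
$$\beta_T\gtrsim T^{-1-1/d}.\tag{8}$$
For $d=1$, this holds because the elements of $V_T$ are step functions with $O(T)$ steps. Let $d\ge2$. We may assume $\beta_T\le1/48$, since otherwise (8) is immediate.

Fix $k>T$. Write the projection of $x_1$ onto $V_k$ as $\sum_{t\le k}g_t$, with $g_t$ constant on the cells of $\pi_t$. Let $V_{-t}$ be the space obtained by omitting $\pi_t$, and put $\Delta_t=\mathrm{dist}^2(g_t,V_{-t})$. By Pythagoras' theorem, $\Delta_t=\mathrm{dist}^2(x_1,V_{-t})-\mathrm{dist}^2(x_1,V_k)$. Exchangeability then gives
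$$\mathbb E\Delta_t=\beta_{k-1}-\beta_k .$$

If $\pi_t$ splits $z\in Q_1$, let $J_t(z)$ be the modulus of the jump of $g_t$ in $O_z$, and put
$$D_t(z)=\mathrm{dist}_{L^2(O_z)}(\mathbf 1_{A_t(z)},V_{-t}).$$
Otherwise put $J_t(z)=0$ and $D_t(z)=\infty$. Since $V_{-t}$ contains the constants, $J_t(z)\le\sqrt{\Delta_t}/D_t(z)$. The space $V_{-t}$ has dimension $O(k)$ and is independent of $\pi_t$. So Lemma 2 gives
$$\mathbb ED_t(z)^{-2}\le\int_0^\infty\min\{1,Cku^{-d}\}\,du\lesssim k^{1/d}.$$

The oscillation of $g_t$ on $Q_0$ is at most the sum of its jumps across the facets meeting $Q_0$. This sum is at most $C\int_{Q_1}J_t$. On the other hand, the distance in $L^2(Q_0)$ from $x_1$ to the constants is $12^{-1/2}$. The expected oscillation of $\sum_tg_t$ is therefore at least $12^{-1/2}-\sqrt{\beta_k}\ge48^{-1/2}$. By the Cauchy–Schwarz inequality,
$$1\lesssim\sum_{t\le k}\int_{Q_1}\mathbb EJ_t(z)\,dz\lesssim k\,(\beta_{k-1}-\beta_k)^{1/2}\,k^{1/(2d)} .$$
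Thus $\beta_{k-1}-\beta_k\gtrsim k^{-2-1/d}$. Summing over $k>T$ proves (8).

*Step 3: return to width $h$.* Take $f=f_\varphi$ with $\varphi=c(1+x_1)$. Place at least $ch^{-d}$ translates $Q'$ of $hQ$ so that their $\kappa\sqrt d\,h$-neighbourhoods $Q''$ are disjoint and lie in $U$. Let $g\in E_T$, and let $C_3$ be a large constant.

If $g\le C_3$ on $Q'$, then $\int_{Q'}(\sqrt g-\sqrt f)^2\gtrsim\|g-f\|^2_{L^2(Q')}$. If $g(x)>C_3$ at some $x\in Q'$, then the cells containing $x$ give $\int_{Q''}g\ge C_3h^d$. In that case (1) shows that $Q''$ contributes at least $h^d$ to $\mathrm H^2(f,g)$.

In either case, the contribution of $Q''$ is at least a constant times the squared $L^2(Q')$ distance from $f$ to the span of the cell indicators. By (8) and translation invariance, this has expectation at least $ch^{d+2}T^{-1-1/d}$. Summing over the cubes completes the proof. ∎

**Proof of Proposition 4.** The first-order conditions for a mixture likelihood (Lindsay, 1983) state that every cell $A$ satisfies
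$$\frac1n\sum_i\frac{\mathbf 1_A(X_i)}{\hat f_{h,T}(X_i)}\le|A|,\quad\text{with equality if $A$ has a positive coefficient.}\tag{9}$$

(a) Take $f=f_\varphi$ with $\varphi\equiv a=c\min\{1,1/(nh^d)\}$. By (9), empty cells have coefficient zero. For small $c$, each $x\in U'$ has no observation within distance $\kappa\sqrt d\,h$ with probability at least $1/2$. On that event $\hat f_{h,T}(x)=0$. Hence $\varepsilon\ge a|U'|/2$.

(b) We show that the fit nearly reproduces the observed masses of the cells. We then show that doing so for $k$ partitions forces a large error.

Put $M=\rho^{2d+1}\ell^{3d+3}$, and take $f=f_\varphi$ with $\varphi\equiv a=M/(nh^d)$. By (4), $a\le a_0$. Rescale space by $1/h$, so that cells have unit scale, and define
$$\nu=\frac1M\sum_i\delta_{X_i/h},\qquad\xi=\nu-\mathbb E\nu,\qquad g(x)=\frac{\hat f_{h,T}(hx)}a=\sum_Ac_A\mathbf 1_A(x),\qquad v=g-1 .$$
On $U/h$, the measure $\mathbb E\nu$ is Lebesgue measure. Condition (9) becomes $\nu(\mathbf 1_A/g)\le|A|$, with equality if $c_A>0$.

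Choose $0\le\psi\le1$ with Lipschitz constant $O(h)$. Let it equal one within distance $1/(32h)$ of $U'/h$ and vanish beyond distance $1/(16h)$. Let $\Omega$ be the $\kappa\sqrt d$-neighbourhood of its support. All sets below lie within a bounded distance of $\Omega$, and hence inside $U/h$.

*Step 1: a good event.* Let $\Pi$ be the averaging operator on a fixed cubic lattice of mesh $1/\lambda$, where $\lambda=\rho\ell^3$. Consider the functions $w=\mathbf 1_Z$ and $w=(I-\Pi)\mathbf 1_Z$, where $Z$ is a polytope with at most $4d$ facets. Discretizing the half-spaces covers these functions by $n^C$ brackets of $L^1$ size $1/M$. Bernstein's inequality and a union bound give an event $\mathcal E$, of probability at least $1-n^{-6}$, on which
$$|\xi(w)|\lesssim\|w\|_2\sqrt{\ell/M}+\ell/M\qquad\text{for all such }w.\tag{10}$$
This event does not depend on the partitions. We work on it in Steps 1 and 2.

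By (9), $c_{A'}|A'|=\nu(c_{A'}\mathbf 1_{A'}/g)$ for every cell $A'$. Sum this over the cells that meet a given cell $A$. The result is at most the $\nu$-mass of a cube of bounded size, so (10) gives
$$\sum_{A'\cap A\ne\emptyset}c_{A'}\lesssim1.\tag{11}$$
In particular, $g\lesssim1$ on $\Omega$. Hence $\mathrm H^2(f,\hat f_{h,T})\gtrsim a\eta^2$, where $\eta^2=h^d\int_\Omega v^2$. Since $ak/M=k/(nh^d)$, it suffices to prove that $\mathbb E[\eta^2\mathbf 1_{\mathcal E}]\gtrsim k/M$. We may assume that
$$\mathbb E[\eta^2\mathbf 1_{\mathcal E}]\le k/M.\tag{12}$$

*Step 2: fitted and observed masses nearly agree.* For a cell $A$, put
$$e_A=\int_Ag-\nu(A)=\int_Av-\xi(A).$$
The inequality $1/g\ge1-v$ and (9) give $e_A\ge-\xi(v\mathbf 1_A)$.

By (11), $v\mathbf 1_A$ is a combination of $\mathbf 1_A$ and the functions $\mathbf 1_{A\cap A'}$, with coefficients of bounded absolute sum. Each of these sets $Z$ is convex with bounded diameter, so $\|(I-\Pi)\mathbf 1_Z\|_2^2\lesssim1/\lambda$. We apply (10) to these functions to bound $\xi((I-\Pi)(v\mathbf 1_A))$, and to the lattice cubes to bound $\xi(\Pi(v\mathbf 1_A))$. Since $M\ge\ell\lambda^d$, this gives
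$$(e_A)_-\le|\xi(v\mathbf 1_A)|\lesssim\sqrt{\frac{\ell}{M\lambda}}+\sqrt{\frac{\ell\lambda^d}{M}}\int_A|v|.\tag{13}$$

Next, write $P_t\psi=\sum_{A\in\pi_t}\psi_A\mathbf 1_A$. Then
$$\sum_{A\in\pi_t}\psi_Ae_A=\sum_{A'}c_{A'}\Big(\int_{A'}P_t\psi-\nu\big(\mathbf 1_{A'}\,P_t\psi/g\big)\Big).$$
When $c_{A'}>0$, the bracket compares two measures on $A'$ that have equal mass, by (9). The oscillation of $P_t\psi$ on $A'$ is $O(h)$. By (11), the whole sum is therefore $O(h^{1-d})$. Since $|e_A|=e_A+2(e_A)_-$, inequality (13) yields
$$h^d\sum_{A\in\pi_t}\psi_A|e_A|\lesssim h+\sqrt{\frac\ell{M\lambda}}+\eta\sqrt{\frac{\ell\lambda^d}M}.$$
By (4), (12) and the choices of $\lambda$ and $M$, each term on the right has expectation at most $\ell^{-1}(M\rho)^{-1/2}$ on $\mathcal E$. Also, $\psi_A=1$ for cells that meet $U'/h$. Hence, for every $t$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,h^d\int_{U'/h}|e_{A_t(z)}|\,dz\Big]\lesssim\frac1{\ell\sqrt{M\rho}}.\tag{14}$$

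*Step 3: the cost of agreement.* Fix $z\in U'/h$, and write $A_t=A_t(z)$. Let $\mathcal I$ be the set of $t\le k$ for which $\mathbf 1_{A_t}$ has squared $L^2$ distance at least $c_2/\rho$ from the span of $\{\mathbf 1_{A_u}:u\le k,\ u\ne t\}$. Each partition splits $z$ with probability at least $c$. So Lemma 2 gives $\mathbb E|\mathcal I|\gtrsim k$ if $c_2$ is small.

Let $W$ be the span of $\{\mathbf 1_{A_t}:t\in\mathcal I\}$, and let $(q_t)_{t\in\mathcal I}$ be the dual basis in $W$. The definition of $\mathcal I$ gives $\|q_t\|_2^2\lesssim\rho$. Since $q_t=\sum_{u\in\mathcal I}\langle q_t,q_u\rangle\mathbf 1_{A_u}$, we also have $\|q_t\|_\infty\lesssim k\rho$. Because $M\ge k^2\rho\ell$, Bernstein's inequality shows that, with probability at least $1-n^{-6}$,
$$\max_{t\in\mathcal I}|\xi(q_t)|\lesssim\sqrt{\rho\ell/M}.\tag{15}$$

The function $\zeta=\sum_{t\in\mathcal I}\xi(q_t)\mathbf 1_{A_t}$ satisfies $\langle\zeta,w\rangle=\xi(w)$ for all $w\in W$. For a unit vector $w\in W$, the variance of $\xi(w)$ given the partitions is $M^{-1}-n^{-1}(\int w)^2$. This is at least $1/(2M)$, since $M/n\le h^d$ and $w$ has bounded support. Summing over an orthonormal basis gives $\mathbb E\|\zeta\|_2^2\gtrsim k/M$.

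On the other hand,
$$\|\zeta\|_2^2=\sum_{t\in\mathcal I}\xi(q_t)\,\xi(A_t)=\langle\zeta,v\rangle-\sum_{t\in\mathcal I}\xi(q_t)\,e_{A_t}.$$
The function $\zeta$ is supported within distance $\kappa\sqrt d$ of $z$. It follows that
$$\|\zeta\|_2^2\le\int_{|x-z|\le\kappa\sqrt d}v^2+2\sum_{t\in\mathcal I}|\xi(q_t)|\,|e_{A_t}| .$$
We always have $\|\zeta\|_2^2\lesssim n^4$, so the failure of $\mathcal E$ or of (15) contributes $O(n^{-2})$ to its mean. Take expectations, average over $z\in U'/h$, and use (14) and (15). This gives
$$\frac kM\lesssim\mathbb E[\eta^2\mathbf 1_{\mathcal E}]+\frac1{\sqrt\ell}\cdot\frac kM+n^{-2}.$$
For large $n$, the last two terms can be absorbed on the left. ∎

### B.4 Proofs Related to Section 4

**Proof of Theorem 1.** (a) Let $\delta=n^{-1/(s+d)}$, and place $N\asymp\delta^{-d}$ disjoint cubes of side $\delta$ in $U$. In each cube, put a smooth bump of height $c\delta^s$ at one of two disjoint positions. This defines $2^N$ densities $f_\varphi\in\mathcal P^s$. Two of them that differ in one cube have $\mathrm H^2=c_3/n$, and we may arrange $c_3\le1/4$. Their sample laws are then within $1/2$ in total variation.

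Given an estimator, choose in each cube the position that is closer to it in Hellinger distance. Under the uniform prior, each choice is wrong with probability at least $1/4$, and a wrong choice costs at least $c_3/(4n)$. The risk is therefore at least $cN/n\asymp\delta^s$.

For the upper bound, $\mathcal Q^s$ has a sup-norm $\varepsilon$-net of logarithmic size $O(\varepsilon^{-d/s})$. Add $\varepsilon$ to each net element and normalize. Every $f\in\mathcal Q^s$ then has $\mathrm{KL}(f\|g)\lesssim\varepsilon$ for one of the resulting densities $g$. For any finite family $\mathcal G$ of densities, the progressive mixture of Yang and Barron (1999) has $\mathrm{KL}$ risk at most $\min_{g\in\mathcal G}\mathrm{KL}(f\|g)+n^{-1}\log\#\mathcal G$. Take $\varepsilon=n^{-s/(s+d)}$.

(b) By Lemma 3, it suffices to bound $\mathrm H^2(f,p_1)$. For $s\le1$, it is at most $\int|f-p_1|\lesssim h^s$.

For $1<s\le2$, we have $|f-p_1|\lesssim h|\nabla f|+h^s$. So it remains to integrate $\Phi_x(h|\nabla f(x)|)$, with $\Phi_x$ as in the proof of Proposition 1. The gradient vanishes at interior zeros of $f$. At other points, let $d_x=\mathrm{dist}(x,\partial B_2)$, and take a step of length $\min\{d_x,f(x)^{1/s}\}$ against the gradient. Nonnegativity of $f$ gives
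$$|\nabla f|\lesssim\max\{f^{1-1/s},\,f/d_x\}.$$
Where the first term is larger, the integrand is at most $C\min\{h^2f^{1-2/s},hf^{1-1/s}\}\le Ch^s$. Elsewhere it is at most $C\min\{h^2/d_x,h\}$, whose integral is $O(h^2\log(1/h))$. For $f\in\mathcal P^s$ we may take $d_x=\infty$, so the second case does not occur. ∎

**Proof of Theorem 2.** Let $\mu_x$ be the average of the uniform distributions on the uncut cells $A_1(x),\dots,A_T(x)$. Since $f$ vanishes near $\partial B_2$, we have $\bar p(x)=\int f\,d\mu_x$. The uniform translation makes the centre of $A_t(x)$ have mean $x$, so $\mathbb E|r(x)|^2\lesssim h^2/T$. Proposition 1 gives $\mathbb E\,\mathrm H^2(f,\bar p)\lesssim h^s+h^2/T\lesssim h^s$. Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Let $\varepsilon$ be the worst-case risk. We may assume that it is below a small constant, and Theorem 1 gives $n\varepsilon\gtrsim1$. Consider the measure
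$$\Theta(dx,dy)=\mathbb Ek(x,y)\,\mathbf 1_{U'}(y)\,dx\,dy,$$
which has total mass $|U'|$. Put $a=C_4\varepsilon$ and $r=c_4(n\varepsilon)^{-1/d}$. We choose first $C_4$ large and then $c_4$ small, so that in particular $r\le1/8$.

*Little mass moves less than $r$.* Take $f=f_\varphi$ with $\varphi\equiv a$. Apply (1) to the union $Z$ of the cubes $X_i+B_r$ with $X_i\in U'$. Since $\mathbb E|Z|\le na(2r)^d$,
$$\varepsilon\ge\tfrac a2\,\Theta(\|x-y\|_\infty\le r)-na^2(2r)^d .$$
Our choice of constants gives $\Theta(\|x-y\|_\infty\le r)\le|U'|/4$.

*Little mass leaves $U$.* Since $L$ is large, $\mathcal P^s$ contains a density supported in $U$ that is at least $c$ on $U'$. Applying (1) to this density with $Z=U^c$ gives $\Theta(x\notin U)\lesssim\varepsilon$.

It follows that $\Theta(x\in U,\ |x_j-y_j|>r)\ge c$ for some coordinate $j$. For $z\in[0,1]$, take $\varphi(x)=c(x_j-z)^2$ and $Z_z=\{x\in U:|x_j-z|\le\tau r\}$, with $\tau\le1/2$. By (1),
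$$\varepsilon\ge c\int\mathbf 1_{Z_z}(x)\,(y_j-z)^2\,\Theta(dx,dy)-C\tau^3r^3 .$$
Integrating over $z$ gives $\varepsilon\ge c\tau r^3-C\tau^3r^3$. For a small constant $\tau$, we obtain $\varepsilon\gtrsim r^3\asymp(n\varepsilon)^{-3/d}$, which is the claim. ∎

**Proof of Theorem 4.** Let $\varepsilon$ be the worst-case risk, which we may assume is below a small constant. Propositions 3 and 4(a) give
$$h\lesssim\varepsilon^{1/s},\qquad T^{(d+1)/d}\gtrsim h^2/\varepsilon,\qquad nh^d\gtrsim1/\varepsilon.\tag{16}$$
With $\ell=\log n$, put
$$\Lambda=\min\{h^2/\varepsilon,\ \varepsilon^{-1/s}\},\qquad k=\big\lfloor(\Lambda\ell^{-2d-3})^{d/(d+1)}\big\rfloor .$$

Suppose that $k\ge1$, and let $\rho=k^{1/d}$. By (16), we have $k\le T$ and $h\rho^{d+1}\lesssim\ell^{-2d-3}$. Since $\Lambda^2\le1/\varepsilon$, we also have
$$\rho^{2d+1}\ell^{3d+3}\le\Lambda^2\ell^{-d-3}\lesssim\ell^{-d-3}nh^d .$$
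Thus (4) holds for large $n$, and Proposition 4(b) gives $\varepsilon\gtrsim k/(nh^d)$. If $k=0$, we use the last inequality in (16) instead. In both cases,
$$n\varepsilon\gtrsim\ell^{-C}\Lambda^{d/(d+1)}h^{-d}.$$

For fixed $\varepsilon$, the right side is nonincreasing in $h$, because $2d/(d+1)\le d$. We may therefore replace $h$ by its upper bound $C\varepsilon^{1/s}$. This gives $n\varepsilon\gtrsim\ell^{-C}\varepsilon^{-(d+\gamma_s)/s}$, which is the stated bound. It carries over to $\hat f^\circ_{h,T}$ because $\mathrm H^2(g,g^\circ)\le2/n$. ∎

**Proof of Theorem 5.** For $s\le2$, let $g=p_1$. The proof of Theorem 1 gives $\mathrm H^2(f,g)\lesssim h^s$. For $2<s\le3$, let
$$g(x)=\sum_tw_t\,f(y_{A_t(x)}),\qquad x\in B_2,$$
with the weights and nodes of Proposition 2. By Propositions 1 and 2 and the choice of $T$,
$$\mathbb E\,\mathrm H^2(f,g)\lesssim(h^s+h^2T^{-1-1/d})\log^Cn\lesssim h^s\log^Cn .$$

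In both cases, $g$ is a nonnegative combination of cell indicators and does not depend on the data. Normalize it, or replace it by the uniform density if it is zero. This gives $g_1\in E_T$ with $\mathrm H(f,g_1)\le2\,\mathrm H(f,g)$. Since $E_T$ is convex and contains the uniform density, $g_1^\circ\in E_T$ as well. Apply Lemma 4 to $g_1^\circ$, and use (3) for both $g_1$ and $\hat f_{h,T}$. We obtain
$$\mathbb E\,\mathrm{KL}(f\|\hat f^\circ_{h,T})\lesssim\Big(h^s+\frac T{nh^d}\Big)\log^Cn\lesssim n^{-\frac s{s+d+\gamma_s}}\log^Cn .\qquad∎$$
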